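# Critical penalty and sup-norm accuracy of ranking on an arbitrary comparison graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $p$ players with bounded skills be compared along the edges of a graph with all degrees at least $d\gtrsim\log p$, and let the skills be fitted by the ridge-penalized Bradley–Terry–Luce likelihood. Nothing else is assumed about the graph, which may be disconnected. This paper answers two questions. The first concerns the *critical penalty*. The known sup-norm expansion of the fit uses a penalty $g^2$ of order $d$. We show that $g^2\to\infty$ is sufficient and, in the worst case, necessary. The second concerns the *bias*. If the players are placed on the vertices at random, then on every graph a constant penalty recovers the true skills with sup-norm error $\sqrt{\log p/d}$, the rate of an Erdős–Rényi design. For a penalty proportional to the degrees, we find the exact order of the worst-case error and show that even heavy shrinkage preserves the ranking. If short random walks on the graph spread out, each skill is estimated, to first order, as if all other skills were known.

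*AMS 2010 Subject Classification:* Primary 62J15, 62F07. Secondary 62J12.

## 1 Introduction

Consider a simple graph on the vertices $1,\dots,p$ with degrees $d_j\ge d\ge1$. Orient the edges arbitrarily. For $e=(j,m)$, put $b_e=\mathbf 1_j-\mathbf 1_m$ and $\partial_eu=u_j-u_m$, where $\mathbf 1_j$ is a basis vector. Let $\phi(t)=\log(1+\mathrm e^t)$ and $\sigma=\phi'$. In the Bradley–Terry–Luce (BTL) model with skill vector $\upsilon^*$, one observes independent Bernoulli outcomes $Y_e$ with means $\sigma(\partial_e\upsilon^*)$. The negative log-likelihood is
$$L(\upsilon)=\sum_e\{\phi(\partial_e\upsilon)-Y_e\,\partial_e\upsilon\}.$$
For a penalty $G^2=\operatorname{diag}(g_1^2,\dots,g_p^2)$, the estimator and its population version are
$$\tilde\upsilon_G=\arg\min_\upsilon\{L(\upsilon)+\|G\upsilon\|^2/2\},\qquad \upsilon_G^*=\arg\min_\upsilon\{\mathbb EL(\upsilon)+\|G\upsilon\|^2/2\}.$$
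Define
$$\mathcal A=-\sum_e(Y_e-\mathbb EY_e)b_e,\qquad \mathbb F(\upsilon)=\nabla^2L(\upsilon),\qquad \mathcal D^2=\operatorname{diag}\{\mathbb F_{jj}(\upsilon_G^*)+g_j^2\}.$$
All bounds are stated through
$$\varepsilon=\sqrt{(\log p+\mathtt x)/d},$$
where $\mathtt x\ge1$ fixes the confidence level.

Spokoiny (2025) obtained the sup-norm expansion $\tilde\upsilon_G-\upsilon^*_G\approx-\mathcal D^{-2}\mathcal A$ without any connectivity condition. The price is the heavy penalty $G^2=(\max_j\mathbb F_{jj})I$, which makes the Hessian diagonally dominant by a fixed margin. It also moves $\upsilon_G^*$ a constant distance away from $\upsilon^*$. Two problems arise from this.

**Setup 1: Weak penalization.** Let $G^2=g^2I$, and let $\rho_*$ be the coefficient of diagonal dominance of that paper. With the smoothness constants computed there, its general theorem needs $(1-\rho_*)^2\gtrsim\varepsilon$. On a regular graph this means $g^2\gtrsim d\sqrt\varepsilon$. What is the smallest penalty for which the expansion holds on *every* graph?

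**Setup 2: Random seeding.** On a badly connected graph, the true skills cannot be recovered if an adversary decides who sits at which vertex. However, the organizer of a tournament can draw the seats by lot. Does the penalized fit then recover $\upsilon^*$, whatever the graph? Spokoiny (2025) also suggests, without proof, that $\upsilon_G^*$ and $\upsilon^*$ give nearly the same ranking. Is this so under random seeding?

**Prior works.** For Erdős–Rényi graphs, Chen et al. (2019) proved the sup-norm rate $\varepsilon$ for a ridge penalty of order $\sqrt{d\log p}$. Gao et al. (2023) proved a coordinatewise expansion of the unpenalized estimator.

The bounds for general graphs of Li et al. (2022), Chen (2023) and Yang et al. (2024) depend on effective resistances or on the spectral gap $\lambda_2$ of the Laplacian. Among the most recent results, Han et al. (2026) require $\lambda_2\gg\log^2p$, and Yang and Ma (2026) obtain the rate $\lambda_2^{-1/2}$ up to logarithms. If the players sit on a circle and each meets the $d$ nearest, these two results need $d\gg p^{2/3}$. Under random seeding, we need only $d\gg\log p$.

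Random assignment of items to a fixed graph was studied by Pananjady et al. (2020). They showed that the degrees govern the Frobenius risk of count-based estimators in permutation-based models. We apply their design to the likelihood and to sup-norm expansions.

Several tools are borrowed:

- Bounding the gradient of a Markov kernel by its entropy goes back to Erschler and Karlsson (2010) and Benjamini et al. (2015).
- Resistance-weighted sums of currents control the second-order error in Chen (2023) and Han et al. (2026).
- Lemma 2.4 uses the approximation of resistances by inverse degrees (cf. von Luxburg et al., 2014) and a variant of the vertex identity behind resistance curvature (Devriendt and Lambiotte, 2022).

**Contribution.** We assume bounded skills and one game per edge. Spokoiny (2025) also admits repeated games and unbounded skills, which are not treated here.

**(1) Critical penalty.** For every graph and every seating,
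$$\|\tilde\upsilon_G-\upsilon_G^*+\mathcal D^{-2}\mathcal A\|_\infty\lesssim\varepsilon/g+\varepsilon^2 .$$
The term $\varepsilon/g$ cannot be improved. The leading term has size $\varepsilon$, so the critical penalty is of order one rather than $d$.

**(2) Recovery on every graph.** Under random seeding, $G^2=I$ gives $\|\tilde\upsilon_G-\upsilon^*\|_\infty\lesssim\varepsilon$. For $G^2=\lambda\operatorname{diag}(d_j)$ and $g^2=\lambda d$, the worst-case error has the exact order
$$\varepsilon+\varepsilon/g+g^2/d .$$
For all $1\le g^2\le d$, the ranking is correct at resolution $\varepsilon$.

**(3) Oracle expansion.** Under random seeding and a local spreading condition,
$$\tilde\upsilon_{G,j}-\upsilon_j^*=-\mathcal A_j/\mathbb F_{jj}(\upsilon^*)+o(\varepsilon)$$
uniformly in $j$, once $d\gg\log p$. No spectral gap is required.

**Organization of the paper.** Section 2 treats the stochastic error for a fixed seating. Section 3 treats the bias under random seeding. Each section closes with its proofs. Appendix A states two concentration inequalities.

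## 2 Sup-norm expansion under a weak penalty

### 2.1 Conditions and the expansion

Below, $C$ and $c$ denote positive constants that depend only on the bound $R$ in the first condition.

$(\mathcal S)$ *The graph is simple, $d_j\ge d$ for all $j$, and $\|\upsilon^*\|_\infty\le R$.*

$(\mathcal P)$ *The penalty satisfies $g^2\le g_j^2\le p\,g^2$ for all $j$, and $\varepsilon+\varepsilon/g\le c_0$ for a sufficiently small $c_0=c_0(R)$.*

Condition $(\mathcal P)$ admits both $G^2=g^2I$ and $G^2=\lambda\operatorname{diag}(d_j)$ with $g^2=\lambda d$.

**Theorem 2.1.** *Assume $(\mathcal S)$ and $(\mathcal P)$. With probability at least $1-\mathrm e^{-\mathtt x}$,*
$$\|\tilde\upsilon_G-\upsilon_G^*\|_\infty\le C(\varepsilon+\varepsilon/g),\tag{2.1}$$
$$\|\tilde\upsilon_G-\upsilon_G^*+\mathcal D^{-2}\mathcal A\|_\infty\le C(\varepsilon^2+\varepsilon/g).\tag{2.2}$$

*Remark 2.1.* On a regular graph with $g^2\asymp d$, the bound (2.2) has the same order as the remainder in Spokoiny (2025). Already $g\ge1/\varepsilon$ gives the remainder $\varepsilon^2$.

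### 2.2 Critical penalty

**Proposition 2.2.** *Let $\mathtt x=1$ and let $p$ be large. Assume $d\le\sqrt p$, $\varepsilon+\varepsilon/g\le c_0$ and $g\le1/\varepsilon$. Then there is a graph with degrees in $[d,2d]$ with the following property. If $\upsilon^*=0$ and $g^2\le g_j^2\le2g^2$, the left-hand sides of (2.1) and (2.2) both exceed $c\varepsilon/g$ with probability at least $3/4$.*

Thus, in this range and uniformly over graphs, the stochastic error is $O(\varepsilon)$ exactly when $g\gtrsim1$. The remainder is $o(\varepsilon)$, as $\varepsilon\to0$, exactly when $g\to\infty$.

### 2.3 Weak penalty. Proofs

For positive conductances $a=(a_e)$, write $\Delta_a=\sum_ea_eb_eb_e^\top$. Let $\Delta$ be this matrix for $a\equiv1$. Fix a vertex $i$ and define
$$\gamma=(\Delta_a+G^2)^{-1}\mathbf 1_i,\qquad\mu=G^2\gamma .$$
The matrix $\Delta_a+G^2$ is strictly diagonally dominant with nonpositive off-diagonal entries. Hence $\gamma$ is positive on the component of $i$ and zero elsewhere. Sums involving $\gamma$ are taken over this component. Summing the equations for $\gamma$ shows that $\mu$ is a probability vector, so $\sum_j\gamma_j\le g^{-2}$. By symmetry of the matrix,
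$$(\Delta_a+G^2)y=G^2s\quad\Longrightarrow\quad y_i=\langle\mu,s\rangle .\tag{2.3}$$

Take for $a_e$ the secant slope of $\sigma$ between $\partial_e\upsilon^*$ and $\partial_e\upsilon_G^*$. The equation for $\upsilon^*_G$ becomes
$$(\Delta_a+G^2)(\upsilon^*-\upsilon_G^*)=G^2\upsilon^*.\tag{2.4}$$
By (2.3), $\|\upsilon_G^*\|_\infty\le2R$. Put $\alpha=\sigma'(4R+2)$, and call $a$ *admissible* if $\alpha\le a_e\le1$ for all $e$. The conductances in (2.4) are admissible.

The next two lemmas hold for all admissible $a$ simultaneously. We may therefore apply them to conductances that depend on the solution being estimated. For $e=(j,m)$, write $\bar\gamma_e=\gamma_j+\gamma_m$.

**Lemma 2.3.** *For admissible $a$,*
$$\mathcal I:=\sum_e\frac{(\partial_e\gamma)^2}{\bar\gamma_e}\le\frac{2\log p}{\alpha},\qquad\sum_{m\sim j}\gamma_m\le\frac{d_j+g_j^2}{\alpha}\,\gamma_j,\tag{2.5}$$
$$\sum_{e=(j,m)}|\partial_e\gamma|\Bigl(\frac1{d_j}+\frac1{d_m}\Bigr)\le C\varepsilon\Bigl(\frac1g+\frac1{\sqrt d}\Bigr).\tag{2.6}$$

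*Proof.* For $x,y>0$, we have $(x-y)^2/(x+y)\le(x-y)\log(x/y)$. Since $\Delta_a\gamma=\mathbf 1_i-\mu$, Jensen's inequality gives
$$\alpha\mathcal I\le\langle\Delta_a\gamma,\log\gamma\rangle=\sum_k\mu_k\log\frac{\gamma_i}{\gamma_k}\le\log\Bigl(\gamma_i\sum_kg_k^2\Bigr)\le2\log p .$$
The last step uses $\gamma_i\le g^{-2}$. The second bound in (2.5) follows from row $j$ of $(\Delta_a+G^2)\gamma\ge0$.

By the Cauchy–Schwarz inequality and (2.5), the square of the sum in (2.6) is at most
$$2\mathcal I\sum_j\frac1{d_j^2}\sum_{m\sim j}(\gamma_j+\gamma_m)\le C\mathcal I\sum_j\Bigl(\frac{\gamma_j}{d_j}+\frac{\mu_j}{d_j^2}\Bigr)\le C\log p\,\Bigl(\frac1{dg^2}+\frac1{d^2}\Bigr).\qquad\square$$

Define $\Gamma=(\Delta+G^2)^{-1}$ and the resistances $r_e=b_e^\top\Gamma b_e$.

**Lemma 2.4.** *It holds $\Gamma_{jj}\le(1+g^{-2})/d$. Under $(\mathcal P)$, for admissible $a$,*
$$\sum_er_e|\partial_e\gamma|\le C(\varepsilon/g+\varepsilon^2).$$

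*Proof.* Write $\Delta+G^2=T-W$, where $W$ is the adjacency matrix and $T=\operatorname{diag}(d_j+g_j^2)$. Two applications of the resolvent identity give
$$\Gamma=T^{-1}+T^{-1}WT^{-1}+K,\qquad K=T^{-1}W\,\Gamma\,WT^{-1}\succeq0 .$$
The graph is simple and $\Gamma\preceq g^{-2}I$. Hence
$$k_j:=K_{jj}\le g^{-2}\|WT^{-1}\mathbf 1_j\|^2\le1/(dg^2).$$
As $W_{jj}=0$, the bound on $\Gamma_{jj}$ follows.

Further, $r_e\le1/d_j+1/d_m+q_e$ for $e=(j,m)$, where $q_e=b_e^\top Kb_e$. In view of (2.6) and $d^{-1/2}\le\varepsilon$, it remains to bound $S=\sum_e\bar\gamma_eq_e$, which dominates $\sum_eq_e|\partial_e\gamma|$.

The identity $(T-W)T^{-1}W=WT^{-1}(T-W)$ gives $(\Delta+G^2)K=WT^{-1}WT^{-1}$. The diagonal entries of this matrix are at most $1/d$, so $(\Delta K)_{jj}\le1/d$. With $k=(k_j)$,
$$\sum_{e\ni j}q_e=2(\Delta K)_{jj}-(\Delta k)_j\le2/d-(\Delta k)_j .$$
Multiply by $\gamma_j$ and sum over $j$. This yields
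$$S\le2/(dg^2)+\sum_e|\partial_e\gamma|\,|\partial_ek| .$$
Since $K\succeq0$, we have $|\sqrt{k_j}-\sqrt{k_m}|\le\sqrt{q_e}$, and hence $|\partial_ek|\le2\sqrt{q_e/(dg^2)}$. By the Cauchy–Schwarz inequality,
$$S\le\frac2{dg^2}+2\sqrt{\frac{\mathcal I\,S}{dg^2}}\,.$$
Therefore $S\le4(1+\mathcal I)/(dg^2)\le C\varepsilon^2/g^2\le C\varepsilon/g$. $\square$

Next we make the problem uniformly convex. Let $\bar\sigma$ agree with $\sigma$ on $[-4R-2,4R+2]$ and continue along the tangents outside. Put
$$\psi_e(t)=\bar\sigma(\partial_e\upsilon_G^*+t)-\bar\sigma(\partial_e\upsilon_G^*).$$
Then $\alpha\le\psi_e'\le1$, and $\psi_e'$ is 1-Lipschitz. Let $u=u(Y)$ solve
$$G^2u+\sum_e\psi_e(\partial_eu)\,b_e=-\mathcal A .\tag{2.7}$$
This is the stationarity equation of a strongly convex function, so $u$ exists and is unique. If $\|u\|_\infty\le1$, then $\upsilon_G^*+u$ solves the original score equation, and hence $u=\tilde\upsilon_G-\upsilon_G^*$.

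**Lemma 2.5.** *Under $(\mathcal P)$, for any vector $v$ and $z>0$,*
$$\mathbb P\Bigl(|\langle v,u-\mathbb Eu\rangle|>C\sqrt{z\,v^\top\Gamma v}\Bigr)\le2\mathrm e^{-z},\qquad\operatorname{Var}\langle v,u\rangle\le C\,v^\top\Gamma v .$$

*Proof.* By Lemma 2.4, $r:=\max_er_e\le4c_0^2$. Choose $c_0$ so that $r\le\alpha^2/2$.

Fix $Y$, and let $\delta^f$ be the change of $u$ when the outcome on the edge $f$ is flipped. Subtract the two equations (2.7) and take the scalar product with $\delta^f$. This gives
$$\alpha\|\Gamma^{-1/2}\delta^f\|^2\le|\partial_f\delta^f|\le\sqrt r\,\|\Gamma^{-1/2}\delta^f\| .$$
So the matrix $M_{ef}=(\partial_e\delta^f)^2$ satisfies $\sum_eM_{ef}\le r/\alpha^2$. Define the finite number
$$\Theta=\sup\Bigl\{\sum_f\langle v,\delta^f\rangle^2:\ v^\top\Gamma v\le1\Bigr\}.$$
Taking $v$ proportional to $b_e$ shows that $\sum_fM_{ef}\le\Theta r$. By the Schur test, the operator norm of $M$ is at most $r\sqrt\Theta/\alpha$.

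Let $H=\Delta_a+G^2$ with $a_e=\psi_e'(\partial_eu)$. The Taylor expansion of (2.7) reads
$$H\delta^f=\pm b_f-\sum_e\rho_{ef}b_e,\qquad|\rho_{ef}|\le M_{ef}.$$
For $v^\top\Gamma v\le1$, put $\beta_e=\partial_e(H^{-1}v)$. Then $\|\beta\|^2\le\alpha^{-1}v^\top H^{-1}v\le\alpha^{-2}$, and
$$|\langle v,\delta^f\rangle|\le|\beta_f|+\sum_eM_{ef}|\beta_e| .$$
Taking the Euclidean norm in $f$ gives $\sqrt\Theta\le\alpha^{-1}+r\alpha^{-2}\sqrt\Theta$. Thus $\Theta\le4/\alpha^2$ for every $Y$, and Proposition A.1 applies. $\square$

**Proof of Theorem 2.1.** First we bound $\bar u=\mathbb Eu$. Expand $\psi_e$ around $\partial_e\bar u$. By Lemma 2.5,
$$\mathbb E\psi_e(\partial_eu)=\psi_e(\partial_e\bar u)+h_e,\qquad|h_e|\le\operatorname{Var}(\partial_eu)\le Cr_e .$$
Since $\psi_e(0)=0$, we can write $\psi_e(\partial_e\bar u)=a_e\partial_e\bar u$ with admissible $a$. Taking expectations in (2.7) gives $(\Delta_a+G^2)\bar u=-\sum_eh_eb_e$. Hence $\bar u_i=-\sum_eh_e\partial_e\gamma$, and Lemma 2.4 yields
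$$\|\bar u\|_\infty\le C(\varepsilon/g+\varepsilon^2).\tag{2.8}$$

Let $w_{jm}=\sigma'(\upsilon^*_{G,j}-\upsilon^*_{G,m})$ and $v_j=\mathcal D_{jj}^{-2}\sum_{m\sim j}w_{jm}\mathbf 1_m$. As $\mathcal D_{jj}^2\ge\alpha d_j$, we have
$$\|v_j\|_1\le1,\qquad v_j^\top\Gamma v_j\le\|v_j\|^2/g^2\le C/(dg^2).$$
Apply Lemma 2.5 to the $2p$ vectors $\mathbf 1_j$ and $v_j$, with $z=\log(4p)+\mathtt x$, and add (2.8). With probability at least $1-\mathrm e^{-\mathtt x}$,
$$\|u\|_\infty\le C(\varepsilon+\varepsilon/g),\qquad\max_j|\langle v_j,u\rangle|\le C(\varepsilon/g+\varepsilon^2).$$
For small $c_0$, this gives $\|u\|_\infty\le1$, and (2.1) follows. Finally, row $j$ of (2.7) yields
$$|u_j+\mathcal D_{jj}^{-2}\mathcal A_j|\le|\langle v_j,u\rangle|+C\|u\|_\infty^2 ,$$
which proves (2.2). $\square$

**Proof of Proposition 2.2.** Put $n=\lceil g^2d\rceil$, so that $\log p\le n\le2g^2d$. Form $\lfloor p/(2d+2)\rfloor-1\ge\sqrt p/5$ disjoint pairs of cliques, each clique of size $d+1$. Join the two cliques of each pair by $n$ edges, taken from successive disjoint perfect matchings. Each vertex receives at most $g^2+1\le d$ such edges. Split the remaining vertices into cliques of sizes between $d+1$ and $2d+1$.

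Here $\upsilon_G^*=0$. Let $V$ be the first clique of a pair, and let $E_V$ be its $n$ outer edges, oriented outwards. Summing the score equations over $V$ gives $Q(\tilde\upsilon_G)=\Xi$, where
$$Q(y)=\sum_{j\in V}g_j^2y_j+\sum_{e\in E_V}\{\sigma(\partial_ey)-\tfrac12\},\qquad\Xi=\sum_{e\in E_V}(Y_e-\tfrac12).$$
The function $Q$ vanishes at zero and is $5n$-Lipschitz in the sup-norm.

The standard lower bound for binomial tails gives $\mathbb P(\Xi\ge c_1\sqrt{n\log p})\ge p^{-1/4}$ for a small absolute $c_1$. The pairs are independent, so with probability at least $7/8$ this event occurs for some pair. Then $\|\tilde\upsilon_G\|_\infty\ge c\sqrt{\log p/n}\ge c\varepsilon/g$.

Now let $\chi=-\mathcal D^{-2}\mathcal A$. We have $|Q(\chi)-\langle v,\chi\rangle|\le Cn\|\chi\|_\infty^3$, where
$$v=\sum_{j\in V}g_j^2\mathbf 1_j+\tfrac14\sum_{e\in E_V}b_e,\qquad\|v\|^2\le Cn(g^2+1).$$
The variable $\langle v,\chi\rangle$ is a linear combination of the $Y_e-\frac12$. Its squared coefficients sum to at most $C\|v\|^2/d$. Apply Hoeffding's inequality to these variables and to the entries of $\chi$. With probability at least $7/8$, for all pairs,
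$$|Q(\chi)|\le C\sqrt{n(g^2+1)\log p/d}+Cn\varepsilon^3\le C\Bigl(\frac1{\sqrt{\log p}}+\varepsilon\Bigr)\sqrt{n\log p}.$$
The last step uses $g\le1/\varepsilon$. For large $p$ and small $c_0$, this is at most $\frac12c_1\sqrt{n\log p}$. Hence $5n\|\tilde\upsilon_G-\chi\|_\infty\ge\frac12c_1\sqrt{n\log p}$. $\square$

## 3 Bias under random seeding

This section adds one condition. Probabilities now refer to both the seeding and the games.

$(\mathcal R)$ *It holds $\upsilon_j^*=\theta_{\pi(j)}$. Here $\theta$ is a fixed vector with $\sum_k\theta_k=0$ and $\|\theta\|_\infty\le R$, and $\pi$ is a uniformly random permutation.*

By conditioning, the results cover any random graph whose law is invariant under relabeling of the players, on the event that its degrees are at least $d$. They also cover bounded i.i.d. skills independent of the graph, after the sample mean is subtracted.

### 3.1 A constant penalty

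**Theorem 3.1.** *Assume $(\mathcal S)$, $(\mathcal P)$ and $(\mathcal R)$, and let $G^2=g^2I$ with $g^2\le d$. With probability at least $1-2\mathrm e^{-\mathtt x}$,*
$$\|\tilde\upsilon_G-\upsilon^*\|_\infty\le C\varepsilon\,(g+1/g).$$

In particular, the posterior mode for a standard Gaussian prior attains the rate $\varepsilon$ on every graph.

### 3.2 A penalty proportional to the degrees

Now charge the same penalty for each game:
$$G^2=\lambda\operatorname{diag}(d_j),\qquad0<\lambda\le1,\qquad g^2=\lambda d .\tag{3.1}$$
On a regular graph, this is the ordinary ridge penalty. Let $\Phi$ be the population solution for the complete round robin with skills $\theta$ and the same $\lambda$:
$$\lambda(p-1)\Phi_k+\sum_{l\ne k}\{\sigma(\Phi_k-\Phi_l)-\sigma(\theta_k-\theta_l)\}=0,\qquad k\le p.\tag{3.2}$$
Put $\upsilon_j^\circ=\Phi_{\pi(j)}$. The next result says that any randomly seeded tournament reproduces the round robin.

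**Theorem 3.2.** *Assume $(\mathcal S)$, $(\mathcal P)$, $(\mathcal R)$ and (3.1). With probability at least $1-2\mathrm e^{-\mathtt x}$,*
$$\|\tilde\upsilon_G-\upsilon^\circ\|_\infty\le C(\varepsilon+\varepsilon/g),\qquad\|\tilde\upsilon_G-\upsilon^*\|_\infty\le C(\varepsilon+\varepsilon/g+\lambda).$$
*On the same event, $\tilde\upsilon_{G,j}>\tilde\upsilon_{G,m}$ whenever $\upsilon_j^*-\upsilon_m^*>C(\varepsilon+\varepsilon/g)$.*

**Proposition 3.3.** *Let $R>0$ and $\mathtt x=1$, let $p$ be large, and let $d\le\sqrt p$. Assume $(\mathcal P)$ and $(\mathcal R)$.*

- *On any graph with degrees in $[d,2d]$, every estimator has, for some $\theta$, sup-norm error at least $c\varepsilon$ with probability at least $1/2$.*
- *Under (3.1), for some such graph and some $\theta$, it holds $\|\tilde\upsilon_G-\upsilon^*\|_\infty\ge c(\varepsilon+\varepsilon/g+\lambda)$ with probability at least $1/2$.*

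*Remark 3.1.* In this range, the estimator attains the optimal rate on all graphs exactly when
$$1\lesssim g^2\lesssim\sqrt{d\log p}.$$
The upper end is the penalty of Chen et al. (2019). The ranking survives up to $g^2=d$. For regular graphs with random seeding, this confirms the suggestion of Spokoiny (2025).

### 3.3 An oracle expansion

Let $P$ be the transition matrix of the simple random walk on the graph. For an integer $t\ge1$, define
$$\varkappa_t=d\,\max_j\sum_mP^t(j,m)^2 .$$
The rows of $P^{t+1}$ are mixtures of rows of $P^t$, so $\varkappa_{t+1}\le\varkappa_t\le\varkappa_1\le1$. A small $\varkappa_t$ means that after $t$ steps the walk is spread over many more than $d$ vertices.

**Theorem 3.4.** *Under the conditions of Theorem 3.2, for any $t\ge1$, with probability at least $1-3\mathrm e^{-\mathtt x}$,*
$$\max_j\Bigl|\tilde\upsilon_{G,j}-\upsilon_j^*+\frac{\mathcal A_j}{\mathbb F_{jj}(\upsilon^*)}\Bigr|\le C\varepsilon\Bigl(\frac1g+\varepsilon+\sqrt{\varkappa_t}+t\,g\,\varepsilon\Bigr)+C\lambda .\tag{3.3}$$

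The term $-\mathcal A_j/\mathbb F_{jj}(\upsilon^*)$ is the leading error of the partial optimization in $\upsilon_j$, with all other skills fixed at their true values. For the choice $g^2=1/\varepsilon$, the right-hand side of (3.3) is at most
$$C\varepsilon\bigl(t\sqrt\varepsilon+\sqrt{\varkappa_t}+1/\log p\bigr).$$
It is $o(\varepsilon)$ if $p\to\infty$ and $\varkappa_t\to0$ for some $t=o(\varepsilon^{-1/2})$. Bernstein's inequality for the $\mathcal A_j$ then gives, with probability at least $1-5\mathrm e^{-\mathtt x}$ and for all $j$,
$$|\tilde\upsilon_{G,j}-\upsilon_j^*|\le\sqrt{2(\log p+\mathtt x)/\mathbb F_{jj}(\upsilon^*)}+o(\varepsilon).$$

*Example 3.1 (few common opponents).* If any two players have at most $\delta d$ common opponents, then $\varkappa_2\le\delta+1/d$. This covers Erdős–Rényi graphs with $\log p\ll d\ll p$, and also arbitrary disjoint unions of graphs with this property.

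*Example 3.2 (a circle).* Let each player meet the $d/2$ nearest players on either side of a circle, with $d\ge4$ even. The usual Fourier bound gives $\varkappa_t\le C(t^{-1/2}+d/p)$. So the oracle expansion holds for $\log p\ll d\ll p$.

If $\log^{11}p\le d\le\sqrt p$, take $g=\mathtt x=\log p$ and $t=\lceil\log^3p\rceil$. The bound (3.3) is then $o(d^{-1/2})$. By the Lindeberg theorem, $\mathbb F_{jj}(\upsilon^*)^{1/2}(\tilde\upsilon_{G,j}-\upsilon_j^*)$ is asymptotically standard normal. The exponent 11 is not optimized.

Without random seeding, no estimator is consistent on this graph when $d^3\le p$. Indeed, a centered tent-shaped skill profile of fixed height is at Kullback–Leibler divergence $O(d^3/p)$ from the zero profile.

*Remark 3.2.* Under $(\mathcal R)$, the fractions of games won already rank the players at resolution $\varepsilon$, by Hoeffding's inequality. So the ranking part of Theorem 3.2 is a fact about the penalized likelihood, not a new information bound. Unlike the expansion (3.3), win fractions make no correction for the opponents actually met.

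*Remark 3.3.* The term $\varkappa_t$ accounts for small closed leagues. On a union of many cliques of size $d+1$, it stays near one. There the fit has mean zero in each clique, whereas the true clique means fluctuate at the order $d^{-1/2}$ of the leading term.

### 3.4 Random seeding. Proofs

Theorem 2.1 applies conditionally on $\pi$. It remains to control $\upsilon_G^*$.

**Proof of Theorem 3.1.** By (2.3) and (2.4), with admissible conductances depending on $\pi$,
$$\upsilon_i^*-\upsilon_{G,i}^*=\langle\mu,\upsilon^*\rangle=g^2\langle\gamma-P\gamma,\upsilon^*\rangle+\langle\mu,P^\top\upsilon^*\rangle .$$
By (2.6), the first term is at most $CRg^2\varepsilon(1/g+1/\sqrt d)\le C\varepsilon g$ in absolute value.

For the second term, put $\omega_m=\sum_{j\sim m}1/d_j$. The variable $(P^\top\upsilon^*)_m=\sum_{j\sim m}\upsilon_j^*/d_j$ has mean zero. Proposition A.2 applies to it with $c_j=2R/d_j$ for $j\sim m$ and $c_j=0$ otherwise, and $\sum_jc_j^2\le4R^2\omega_m/d$. So with probability at least $1-\mathrm e^{-\mathtt x}$,
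$$|(P^\top\upsilon^*)_m|\le C\varepsilon\sqrt{\omega_m}\quad\text{for all }m.$$
The numbers $\omega_m$ may be large, but by (2.5)
$$\sum_m\mu_m\omega_m=\sum_j\frac1{d_j}\sum_{m\sim j}\mu_m\le\frac1\alpha\sum_j\Bigl(1+\frac{g^2}{d_j}\Bigr)\mu_j\le\frac2\alpha .$$
Jensen's inequality now bounds the second term by $C\varepsilon$, for all $i$ at once. Adding (2.1) completes the proof. $\square$

**Lemma 3.5.** *The solution of (3.2) satisfies $\|\Phi\|_\infty\le2R$ and $\|\Phi-\theta\|_\infty\le2R\lambda/\alpha$. If $\theta_k\ge\theta_l$, then $\Phi_k-\Phi_l\ge\frac23\alpha(\theta_k-\theta_l)$.*

*Proof.* The first bound follows from (2.3) and (2.4) for the complete graph. Summing (3.2) shows that $\beta=\Phi-\theta$ has zero sum. At an index $k$ where $\beta$ is largest, (3.2) gives
$$\alpha p\,\beta_k=\alpha\sum_l(\beta_k-\beta_l)\le2R\lambda(p-1).$$
The smallest entry is treated in the same way.

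Next, (3.2) reads $f_1(\Phi_k)=f_2(\theta_k)$ with
$$f_1(x)=\lambda x+\frac1{p-1}\sum_{l=1}^p\sigma(x-\Phi_l),\qquad f_2(x)=\frac1{p-1}\sum_{l=1}^p\sigma(x-\theta_l).$$
Here $0<f_1'\le3/2$ everywhere and $f_2'\ge\alpha$ on $[-R,R]$. This proves the last claim. $\square$

**Proof of Theorem 3.2.** Define
$$h(k,l)=\Phi_k+\lambda^{-1}\{\sigma(\Phi_k-\Phi_l)-\sigma(\theta_k-\theta_l)\},\qquad s_j=\frac1{d_j}\sum_{m\sim j}h(\pi(j),\pi(m)).$$
By (3.2), $\sum_{l\ne k}h(k,l)=0$. By Lemma 3.5, $|h|\le C$ *uniformly in* $\lambda$.

Given $\pi(j)$, the variable $s_j$ is the mean of a sample of size $d_j$ drawn without replacement from a bounded population with mean zero. Proposition A.2 and a union bound give
$$\mathbb P(\|s\|_\infty\le C\varepsilon)\ge1-\mathrm e^{-\mathtt x}.\tag{3.4}$$

The gradient of $\mathbb EL(\upsilon)+\|G\upsilon\|^2/2$, with $\pi$ fixed, equals $G^2s$ at $\upsilon^\circ$ and vanishes at $\upsilon_G^*$. Both points have sup-norm at most $2R$. Hence $(\Delta_a+G^2)(\upsilon^\circ-\upsilon_G^*)=G^2s$ with admissible secant slopes $a$. By (2.3),
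$$\upsilon_i^\circ-\upsilon_{G,i}^*=\langle\mu,s\rangle .\tag{3.5}$$
Thus $\|\upsilon^\circ-\upsilon_G^*\|_\infty\le C\varepsilon$ on the event (3.4). Together with (2.1), this gives the first bound. The other two claims follow from Lemma 3.5. $\square$

**Proof of Proposition 3.3.** Consider the $p$ vectors $\theta^{(k)}$ obtained by centering $\delta\mathbf 1_k$, where $\delta=c\varepsilon\le R$. They are $\delta$-separated in the sup-norm. For each seeding, the law of the games under $\theta^{(k)}$ is at Kullback–Leibler divergence at most $d\delta^2/4$ from the law under equal skills. Fano's inequality gives the first claim.

For the second claim, it suffices to attain the largest of the three terms. The term $\varepsilon$ is covered by the first claim. The term $\varepsilon/g$ matters only for $g\le1$, where Proposition 2.2 applies.

It remains to treat $\lambda\ge C'(\varepsilon+\varepsilon/g)$ with a large $C'$. Take $\|\theta\|_\infty=R$, and put $B=\|\upsilon_G^*-\upsilon^*\|_\infty$. As $\sigma'\le1/4$, row $j$ of the equation for $\upsilon_G^*$ gives $\lambda|\upsilon^*_{G,j}|\le B/2$. Hence $\lambda(R-B)\le B/2$, so $B\ge2\lambda R/3$. By (2.1), the total error is at least $\lambda R/3$ with probability at least $1-1/\mathrm e$. $\square$

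**Proof of Theorem 3.4.** We refine the estimate of (3.5). Write
$$s=P^ts+(I-P)y,\qquad y=\sum_{l=0}^{t-1}P^ls .$$
On the event (3.4), $\|y\|_\infty\le Ct\varepsilon$. Under (3.1), we have $G^2(I-P)=\lambda\Delta$ and $\sum_e\bar\gamma_e=\sum_jd_j\gamma_j=1/\lambda$. The Cauchy–Schwarz inequality and (2.5) give
$$|\langle\mu,(I-P)y\rangle|=\lambda\Bigl|\sum_e\partial_e\gamma\,\partial_ey\Bigr|\le2\|y\|_\infty\sqrt{\lambda\mathcal I}\le Ct\,g\,\varepsilon^2 .$$

The other part has the entries
$$(P^ts)_i=\sum_{j,m}P^t(i,j)\,P(j,m)\,h(\pi(j),\pi(m)).$$
The weights in this sum do not depend on $\pi$, and the sum has mean zero. It satisfies the condition of Proposition A.2 with
$$c_j=C\{P^t(i,j)+P^{t+1}(i,j)\},\qquad\sum_jc_j^2\le C\varkappa_t/d .$$
So $\|P^ts\|_\infty\le C\varepsilon\sqrt{\varkappa_t}$ with probability at least $1-\mathrm e^{-\mathtt x}$. By (3.5) and Lemma 3.5,
$$\|\upsilon_G^*-\upsilon^*\|_\infty\le C\varepsilon(\sqrt{\varkappa_t}+tg\varepsilon)+C\lambda .$$
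Together with (2.2), this proves (3.3) with $\mathcal D_{jj}^2$ in place of $\mathbb F_{jj}(\upsilon^*)$.

On the same event, $\|\upsilon_G^*-\upsilon^*\|_\infty\le C(\varepsilon+\lambda)$, and hence
$$|\mathcal D_{jj}^2/\mathbb F_{jj}(\upsilon^*)-1|\le C(\varepsilon+\lambda).$$
By (2.1) and (2.2), $\|\mathcal D^{-2}\mathcal A\|_\infty\le C(\varepsilon+\varepsilon/g)$. So replacing $\mathcal D_{jj}^2$ by $\mathbb F_{jj}(\upsilon^*)$ costs at most $C(\varepsilon^2+\varepsilon/g+\lambda)$. $\square$

## Appendix A. Concentration inequalities

The first bound is Theorem 6.7 of Boucheron et al. (2013), applied to $f$ and $-f$.

**Proposition A.1.** *Let $Y$ have independent Bernoulli entries, and let $y^e$ denote $y$ with the entry $e$ flipped. Suppose that $\sum_e\{f(y)-f(y^e)\}^2\le V$ for all $y$. Then*
$$\mathbb P(|f(Y)-\mathbb Ef(Y)|>z)\le2\mathrm e^{-z^2/(2V)},$$
*and consequently $\operatorname{Var}f(Y)\le4V$.*

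The second is a weighted form of the martingale argument of Maurey (1979).

**Proposition A.2.** *Let $\pi$ be a uniformly random permutation. Suppose that exchanging the values $\pi(j)$ and $\pi(m)$ always changes $f(\pi)$ by at most $c_j+c_m$. Then*
$$\mathbb P(|f(\pi)-\mathbb Ef(\pi)|>z)\le2\exp\Bigl(-\frac{z^2}{8\sum_jc_j^2}\Bigr).$$

*Proof.* Order the indices so that $c_1\ge c_2\ge\dots$, and reveal $\pi(1),\pi(2),\dots$ in turn. Given $\pi(1),\dots,\pi(j-1)$, the conditional laws corresponding to two values of $\pi(j)$ can be coupled by one exchange of $\pi(j)$ with some $\pi(m)$, $m>j$. So the $j$th martingale increment is at most $2c_j$ in absolute value, and Azuma's inequality applies. $\square$
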